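# ROWA Converges at the Optimal Rate above a Sharp Step-Size Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

ROWA balances the tasks of a Multi-Task Learning (MTL) problem with one backward pass per iteration. Its existing guarantee is an $\mathcal O(1/\sqrt T)$ bound on the mean squared Pareto residual. That guarantee requires bounded losses and a fairness term that vanishes with the horizon $T$. We prove the optimal $\mathcal O(1/T)$ rate for the same recursion, with constant parameters, for every $\alpha>0$ and all smooth losses with a positive lower bound. The same rate holds for stationarity of the user's smoothed Weighted-Chebyshev objective.

Besides upper bounds on the parameters, we require $\beta/\eta\ge\|r\|_\infty/\tau$, where $\beta$ and $\eta$ are the weight and model step sizes, $r$ is the preference, and $\tau$ is the smoothing parameter. This threshold is exact: at every smaller ratio, ROWA can stay away from Pareto stationarity forever. We also prove that ROWA tracks a normalized α-fair direction at every iteration after a burn-in. As a special case, iteration-wise conflict avoidance together with stationarity costs $\widetilde{\mathcal O}(\epsilon^{-6})$ backward passes, compared with the published $\mathcal O(\epsilon^{-11})$ for single-pass methods.

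## 1 Introduction

MTL trains one model on $K$ losses whose gradients may conflict. The α-fair formulation of Ban & Ji (2024) describes a family of compromises between these gradients, but computing a compromise takes $K$ backward passes. ROWA (Anonymous, 2027) needs only one. It updates the task weights by mirror descent, comparing each observed loss decrease with a target that encodes α and a preference vector.

Theorem 1 of the ROWA paper bounds the mean squared Pareto residual by $\mathcal O(1/\sqrt T)$ plus a term proportional to the target strength $\xi$. Convergence follows by taking $\xi=\mathcal O(1/\sqrt T)$. This rate is slower than that of linear scalarization (LS). Moreover, the term being sent to zero is the only one through which fairness and preferences enter the method. This leaves the following question:

*Can ROWA converge at the optimal rate with a fixed target, while provably following the requested preference and fairness criterion?*

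We show that it can, and we determine exactly which step-size ratios guarantee this. Our contributions are as follows.

- **Optimal rate and a stronger notion of stationarity.** With constant parameters, the mean squared Pareto residual and the mean squared gradient of the smoothed Weighted-Chebyshev (WC) objective are both $\mathcal O(1/T)$ (Theorem 1). No upper bound on the losses is assumed.
- **Fairness at each iteration.** After a burn-in, every update is close to the α-fair direction for normalized weights (Theorem 2). Corollary 1 deduces the $\widetilde{\mathcal O}(\epsilon^{-6})$ bound for conflict avoidance.
- **An exact threshold.** The ratio condition cannot be relaxed for any $K\ge2$, $r$, $\tau$, $\alpha$ or $\xi$ (Theorem 3).
- **The original tuning.** The horizon-dependent parameters of the ROWA paper also give $\mathcal O(1/T)$ (Theorem 4).

## 2 Related Works

**Gradient-oriented methods.** With all task gradients available, an $\mathcal O(1/T)$ squared Pareto residual is known for MGDA (Fliege et al., 2019) and for a broad class of aggregators that includes α-fair directions (Hu et al., 2026). LS also attains this order. Chayti et al. (2026) point out that averaged conflict measures therefore do not distinguish adaptive weighting from a converged scalarization. They prove guarantees at every iteration after a burn-in, in general norms and with $K$ backward passes per iteration. Their iteration complexities are $\widetilde{\mathcal O}(\epsilon^{-13})$ for the inner optimality gap and $\widetilde{\mathcal O}(\epsilon^{-19})$ for the Euclidean distance to the MGDA direction.

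**Loss-oriented methods.** FAMO (Liu et al., 2023) replaces gradient inner products by loss differences. Zhang et al. (2025) analyze the related single-pass method MGDA-FA under generalized smoothness. After a warm start, it reaches ε-stationarity with $\mathcal O(\epsilon)$ iteration-wise distance to the MGDA direction in $\mathcal O(\epsilon^{-11})$ iterations. Gradient descent on the smoothed WC objective of Lin et al. (2024) follows a preference, but has no mechanism for α-fairness. The closest work to ours is the ROWA paper, and the algorithm is entirely due to its authors.

**Analytical tools.** Our potential plays the role of a storage function in passivity analyses of learning dynamics (Mabrok & Shamma, 2016; Gao & Pavel, 2018). Necessary step-size ratios are known for gradient descent-ascent, which is a different recursion (Li et al., 2022; Ha, 2026). Our tracking proof uses the standard mirror descent inequality under relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Zhang et al. (2025) and Chayti et al. (2026) also derive gradient bounds along the trajectory instead of assuming them.

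**Notations.** The probability simplex in $\mathbb R^K$ is $\mathcal S$, and $K\ge2$. Products, quotients, powers, logarithms and inequalities of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{KL}$ for the Kullback–Leibler divergence. For $\alpha\in(0,\infty)$, let $\alpha_-=\min\{1,\alpha\}$ and $\alpha_+=\max\{1,\alpha\}$.

## 3 Preliminaries

### 3.1 Preferences and the α-Aware Utility

Let $l_t=(l_1(\theta_t),\dots,l_K(\theta_t))$, and let $G_t$ have columns $g_i(\theta_t)=\nabla l_i(\theta_t)$. Fix $\tau>0$ and a positive preference $r\in\mathcal S$ with extreme entries $r_{\min}$ and $r_{\max}$. Put $a_i=r_i/\tau$ and $a=r_{\max}/\tau$. The smoothed WC objective and its weights are

$$F(\theta)=\tau\log\sum_i e^{a_il_i(\theta)},\qquad c_t=r\odot\operatorname{softmax}(r\odot l_t/\tau).$$

Thus $\nabla F(\theta_t)=G_tc_t$. Let $s_t=\mathbf 1^\top c_t\in[r_{\min},r_{\max}]$ and $p_t=c_t/s_t$.

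The weighted α-fair problem maximizes $\sum_i c_{i,t}U_\alpha(g_i^\top d)$ over a ball, where $U_\alpha'(x)=x^{-\alpha}$. For $d=G_tw$, its optimality condition is

$$G_t^\top G_tw=\xi\,(c_t/w)^{1/\alpha}.\tag{1}$$

### 3.2 The ROWA Recursion

Write $w_t=Kv_t$, where $v_t\in\mathcal S$ and $v_1>0$. For positive parameters $\eta,\beta,\xi$, the recursion in Section 4.1 of the ROWA paper is

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta G_tw_t,& u_t&=l_t\odot(\log l_t-\log l_{t+1}),\\
q_t&=u_t/\eta-\xi(c_t/w_t)^{1/\alpha},\qquad& v_{t+1}&\propto v_t\odot e^{-\beta q_t}.
\end{aligned}\tag{2}
$$

We abbreviate $d_t=G_tv_t$, $h=K\eta$ and $\kappa=\beta/\eta$. Then $\theta_{t+1}=\theta_t-hd_t$. The existing theorem gives $\frac1T\sum_{t\le T}\|d_t\|^2=\mathcal O(1/\sqrt T)$.

## 4 The Proposed Analysis of ROWA

Section 4.1 builds the potential, Section 4.2 states the guarantees, and Section 4.3 discusses their use. All proofs are in the appendices.

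### 4.1 Potential Design

**Step 1) Separating the target from the loss feedback.** Define

$$\mu_t=\beta\xi(s_t/K)^{1/\alpha},\qquad m_t=\beta\xi(c_t/w_t)^{1/\alpha}=\mu_t(p_t/v_t)^{1/\alpha},\qquad Z_t=\langle v_t,e^{m_t}\rangle .$$

The weight update factors into a target step and a feedback step:

$$\tilde v_t=v_t\odot e^{m_t}/Z_t,\qquad v_{t+1}\propto\tilde v_t\odot e^{-\kappa u_t}.$$

Introduce the coordinates

$$y_t=l_t-\kappa^{-1}\log v_t,\qquad \tilde y_t=l_t-\kappa^{-1}\log\tilde v_t .$$

Up to a second-order error, all entries of $y_{t+1}-\tilde y_t$ are equal, even when some losses increase.

**Step 2) Controlling the target step.** Let $b_i=a_i/\kappa$ and

$$W(y)=\max_{\pi\in\mathcal S}\ \tau\log\sum_i\pi_i^{b_i}e^{a_iy_i}.\tag{3}$$

Choosing $\pi=v_t$ gives $F(\theta_t)\le W(y_t)$. When all $b_i<1$, the maximizer at $\tilde y_t$ exceeds $\tilde v_t$ exactly on the tasks whose targets exceed a common level. We use this to show that the target step decreases $W$, so $\xi$ need not vanish.

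### 4.2 Finite-Time Convergence Analysis

**Assumption 1.** Each $l_i$ has an $L$-Lipschitz gradient, and $l_i\ge\delta$ for some $\delta>0$.

The logarithm in (2) requires positive losses. The floor $\delta$ makes this requirement quantitative, and can be arranged by adding a constant to nonnegative losses.

Put $D_0=0$ if $v_1=p_1$, and $D_0=\tau\log(1/\min_iv_{i,1})$ otherwise. Let $C$ bound all losses on the sublevel set $\{F\le F(\theta_1)+D_0\}$. The choice $C=(F(\theta_1)+D_0)/r_{\min}$ is always valid. Define

$$\Delta_F=\frac{F(\theta_1)+D_0-\inf F}{r_{\min}},\qquad \Lambda=1+\tfrac12\log\frac C\delta,\qquad \xi_0=\xi\Big(\frac{r_{\min}}K\Big)^{1/\alpha},$$

and $\varrho=\max\{2r_{\max}/K,\ \max_i c_{i,1}/w_{i,1}\}$. We use three upper bounds on the parameters:

$$\text{(C1)}\ \ K\eta L\Lambda\le\tfrac18,\qquad \text{(C2)}\ \ K\beta LC\le\tfrac{\alpha_-}{64},\qquad \text{(C3)}\ \ \beta\xi\varrho^{1/\alpha}\le\tfrac{\alpha_-}4 .$$

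**Theorem 1 (Optimal rate).** *Suppose that Assumption 1 and (C1)–(C3) hold, and that $\beta/\eta\ge r_{\max}/\tau$. Then $F(\theta_t)\le F(\theta_1)+D_0$ for all $t$. For every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\|G_tv_t\|^2\le\frac{2\Delta_F}{K\eta T},\qquad \frac1T\sum_{t=1}^T\|v_t-p_t\|_1^2\le\frac{16\alpha_+\Delta_F}{\eta\xi_0T},\tag{4}$$

$$\frac1T\sum_{t=1}^T\|\nabla F(\theta_t)\|^2\le\frac{4r_{\max}^2\Delta_F}{\eta T}\Big(\frac1K+\frac{16\alpha_+LC}{\xi_0}\Big).\tag{5}$$

The parameters do not depend on $T$, so the three series are summable. In particular, $\nabla F(\theta_t)\to0$. Every accumulation point is therefore stationary for the requested preference.

The order $1/T$ is optimal. Carmon et al. (2020) show that finding $\|\nabla f\|\le\epsilon$ requires $\Omega(L\Delta\epsilon^{-2})$ value and gradient queries in the worst case over $L$-smooth functions of unrestricted dimension with initial gap at most $\Delta$. Taking $K$ identical tasks, shifted to have infimum $\delta$, transfers this bound to MTL.

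We next identify the role of α. Equation (1) cannot hold asymptotically with fixed $\xi$: by Theorem 1 its left side tends to zero, while its right side stays bounded away from zero. The normalization $\mathbf 1^\top w=K$ introduces a multiplier, and the equation that ROWA tracks is

$$G_t^\top G_tw_t^*+\lambda_t\mathbf 1=\xi(c_t/w_t^*)^{1/\alpha},\qquad \mathbf 1^\top w_t^*=K .\tag{6}$$

It has a unique positive solution (Appendix C). This is the α-fair condition for the utilities $U_\alpha(g_i^\top d+\lambda_t)$, in which all tasks receive the same shift. We call $d_t^*=G_tw_t^*/K$ the *normalized α-fair direction*.

**Theorem 2 (Fairness at every iteration).** *Under the hypotheses of Theorem 1, let*

$$H=aC+\log\frac{K^2}{r_{\min}}+\alpha\log\frac1{\beta\xi},\qquad \sigma=K\eta L\Big(\Lambda+\frac{10aC}\alpha\Big).$$

*Then, for all integers $1\le n<t$,*

$$\|d_t-d_t^*\|^2\le\frac4{K\beta}\Big(\frac Hn+8n\sigma\Big).\tag{7}$$

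Let $d_t^\circ$ be the MGDA direction, that is, the point of least norm in $G_t\mathcal S$.

**Corollary 1.** *Fix an instance satisfying Assumption 1, an initialization, α, and a step size β satisfying (C2). The following hold as $\epsilon\to0$.*

1. *Fix $\xi$ satisfying (C3). For a suitable $\eta=\Theta(\epsilon^4)$, every iteration after the first $\mathcal O(\epsilon^{-2})$ has $\|d_t-d_t^*\|\le\epsilon$. Within $\mathcal O(\epsilon^{-6})$ iterations, one of these iterates also has $\|d_t\|\le\epsilon$ and $\|\nabla F(\theta_t)\|\le\epsilon$.*
2. *Let $\alpha>1$. For suitable $\xi=\Theta(\epsilon^2)$ and $\eta=\Theta(\epsilon^4/\log\frac1\epsilon)$, every iteration after the first $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ has $\|d_t-d_t^\circ\|\le\epsilon$. Within $\mathcal O(\epsilon^{-6}\log\frac1\epsilon)$ iterations, one of these iterates also has $\|d_t\|\le\epsilon$.*

The model moves only $\mathcal O(\epsilon^2)$ during the burn-in, so tracking begins essentially at $\theta_1$. Part 2 improves the exponent $11$ of Zhang et al. (2025) to $6$ for $L$-smooth losses. Their result also covers generalized smoothness, which we do not treat.

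**Theorem 3 (The threshold is exact).** *Fix $K\ge2$, $r$, $\tau$, $\alpha$, $\xi$ and $0<\kappa<r_{\max}/\tau$. There are constants $L,C,\epsilon_0,\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and $\beta=\kappa\eta$, there are $L$-smooth losses $l_i:\mathbb R^{K+1}\to[1,C]$ and an initialization with $v_1=p_1$ such that (C1)–(C3) hold, but*

$$\min_{v\in\mathcal S}\|G_tv\|\ge\epsilon_0\qquad\text{for every }t .$$

The ROWA paper takes $\beta,\xi=\mathcal O(1/\sqrt T)$. With $\eta$ fixed, this lies below the threshold for large $T$. However, $\beta\xi T$ then stays bounded, which limits the total effect of the target over the run.

**Theorem 4 (The original tuning).** *Suppose that Assumption 1 holds and $l_i\le C$ everywhere. Fix $A>0$, $v_1>0$ and $\eta$ satisfying (C1). For all sufficiently large $T$ and all $0<\beta,\xi\le A/\sqrt T$,*

$$\frac1T\sum_{t=1}^T\|G_tv_t\|^2\le\frac{2C}{K\eta T}\Big(2+\log\frac1{\min_iv_{i,1}}+6^{1+1/\alpha}A^2\Big).$$

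The learning-rate condition of the ROWA paper implies (C1) whenever its free constant $\delta_1$ is at most $2/\Lambda$.

### 4.3 Practical Considerations

The hypotheses of Theorem 1 can always be met. Take

$$\beta=\frac{\alpha_-}{64KLC},\qquad \eta=\min\Big\{\frac1{8KL\Lambda},\frac\beta a\Big\},$$

and choose any $\xi$ satisfying (C3). The first bound in (4) is then $\mathcal O\big(L\Delta_F(\Lambda+aC/\alpha_-)/T\big)$. A smaller $\eta$ slows convergence and tightens (7).

Our results concern recursion (2) with exact losses and gradients. They do not cover Adam or the rescaling and decay used in the practical version of ROWA. We do not claim that the exponent in Corollary 1 is optimal.

## 5 Conclusion

ROWA attains the optimal nonconvex rate with a fixed fairness target. The preference determines the stationarity condition at its limit points, while α shapes the direction followed along the way. For small steps, a convergence guarantee over all smooth instances holds exactly when $\beta/\eta\ge\|r\|_\infty/\tau$.

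## Appendix A: One-Step Estimates

Put $\Gamma=\sqrt{2LC}$, $M=\alpha_-/2$, $\Delta_t=l_{t+1}-l_t$ and $e_t=u_t+\Delta_t$. Since $\kappa h=K\beta$, condition (C2) reads

$$\kappa h\Gamma^2\le M/16\le1/32.\tag{8}$$

We use Pinsker's inequality $\mathrm{KL}(v\|v')\ge\frac12\|v-v'\|_1^2$. We also use Hoeffding's lemma: $\log\mathbb Ee^X\le\mathbb EX+R^2/8$ if $X$ lies in an interval of length $R$. The index $t$ is dropped when it is clear.

**Lemma 1.** *Suppose that Assumption 1, (C1) and (C2) hold, and $l_t\le C$. Then $\|g_i(\theta_t)\|\le\Gamma$, and*

$$\|u_t-hG_t^\top d_t\|_\infty\le\tfrac32\Lambda Lh^2\|d_t\|^2,\qquad \max\{\|u_t\|_\infty,\|\Delta_t\|_\infty\}\le\tfrac54h\Gamma\|d_t\|.\tag{9}$$

*With $\zeta_t=\|\tilde v_t-v_t\|_1^2/(8\kappa)$,*

$$y_{t+1}\le\tilde y_t+\big(\zeta_t-\tfrac h2\|d_t\|^2\big)\mathbf 1 .\tag{10}$$

*Proof.* A nonnegative $L$-smooth function satisfies $\|\nabla l_i\|^2\le2Ll_i$. This gives the gradient bound and shows that $\sqrt{l_i}$ is $\sqrt{L/2}$-Lipschitz.

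For $z>0$ we have

$$0\le z^2-1-2\log z\le2(z-1)^2\big(1+\max\{0,\log(1/z)\}\big).$$

For $z\ge1$, the right side minus the middle vanishes at $1$ and has derivative $2(z-1)^2/z$. For $z<1$, the upper bound is equivalent to $2z(2-z)\log(1/z)\le(1-z)(3-z)$. This follows from $2z\log(1/z)\le1-z^2$ and $(1+z)(2-z)\le3-z$.

Take $z^2=l_{i,t+1}/l_{i,t}\ge\delta/C$. Since $e_i=l_{i,t}(z^2-1-2\log z)$,

$$0\le e_i\le2\Lambda\big(\sqrt{l_{i,t+1}}-\sqrt{l_{i,t}}\big)^2\le\Lambda Lh^2\|d\|^2\le\tfrac h8\|d\|^2 .$$

Smoothness gives $|\Delta_i+hg_i^\top d|\le\frac L2h^2\|d\|^2\le\frac h{16}\|d\|^2$. Together with $\|d\|\le\Gamma$, these bounds prove (9). They also give $-\langle v,u\rangle\le-\frac{15}{16}h\|d\|^2$.

By the definitions,

$$y_{t+1}=\tilde y+e+\kappa^{-1}\log\langle\tilde v,\exp(-\kappa u)\rangle\,\mathbf 1 .$$

Hoeffding's lemma and Young's inequality yield

$$\kappa^{-1}\log\langle\tilde v,\exp(-\kappa u)\rangle\le-\langle v,u\rangle+\|\tilde v-v\|_1\|u\|_\infty+\tfrac\kappa2\|u\|_\infty^2\le-\tfrac{15}{16}h\|d\|^2+\zeta+\tfrac52\kappa\|u\|_\infty^2 .$$

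The last term is at most $\frac h8\|d\|^2$ by (8) and (9). Adding the bound on $e$ proves (10). ∎

**Lemma 2.** *In addition to the hypotheses of Lemma 1, assume (C3), $\kappa\ge a$ and $m_t\le M$. Then $\beta\xi(c/w_{t+1})^{1/\alpha}\le M$ for both $c=c_t$ and $c=c_{t+1}$. In particular, $m_{t+1}\le M$.*

*Proof.* Condition (C3) gives $\mu\le2^{-1-1/\alpha}M$. Also, $\sum_iv_im_i^\alpha=\mu^\alpha$. If $\alpha\ge1$, Jensen's inequality gives $\langle v,m\rangle\le\mu\le M/2$. If $\alpha<1$, then $\langle v,m\rangle\le M^{1-\alpha}\mu^\alpha\le M/2$. Hoeffding's lemma therefore gives $\log Z\le5M/8$.

By (8) and (9),

$$\log\frac{\tilde v_i}{v_{i,t+1}}\le2\kappa\|u\|_\infty\le\frac{5M}{32},\qquad \log\frac{c_{i,t+1}}{c_{i,t}}\le2a\|\Delta\|_\infty\le\frac{5M}{32}.$$

For either choice of $c$, the vector $m'=\beta\xi(c/w_{t+1})^{1/\alpha}$ thus satisfies

$$\alpha\log m_i'\le\alpha\log m_i-m_i+\tfrac{15}{16}M\le\alpha\log M .$$

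The last step holds because $x\mapsto\alpha\log x-x$ increases on $(0,M]$. ∎

## Appendix B: Proof of Theorem 1

First assume $\kappa>a$, so that $0<b_i<1$. The sum in (3) is strictly concave in $\pi$ and has infinite inward slope at the boundary of $\mathcal S$. It therefore has a unique maximizer $\pi(y)$, which is positive and characterized by

$$r_i\pi_i^{b_i-1}e^{a_iy_i}=N(y)\quad\text{for all }i.\tag{11}$$

Let $S(y)=e^{W(y)/\tau}$ and $\lambda(y)=N(y)/S(y)$. Multiplying (11) by $\pi_i$ and summing gives $\lambda(y)\ge r_{\min}$.

**Lemma 3.** *The function $W$ is nondecreasing in each coordinate, and it satisfies:*

1. *$W(y-x\mathbf 1)\le W(y)-r_{\min}x$ for $x\ge0$;*
2. *$W(y')\ge W(y)+\lambda(y)\langle\pi(y),y'-y\rangle$ for all $y'$;*
3. *$W(y+x\mathbf 1)\le W(y)+2\lambda(y)x$ for $0\le ax\le\frac12$.*

*Proof.* Monotonicity and (1) follow directly from the definition of $W$.

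For (2), freeze $\pi=\pi(y)$ in the definition. The resulting function is a convex minorant of $W$ that agrees with $W$ at $y$. By (11), its gradient there is $\lambda(y)\pi(y)$.

For (3), let $y'=y+x\mathbf 1$ and choose $i$ with $\pi_i(y')\ge\pi_i(y)$. Then (11) gives $N(y')\le e^{ax}N(y)$. Since $S(y')\ge S(y)$, we get $\lambda(y')\le2\lambda(y)$. Now apply (2) with $y$ and $y'$ exchanged. ∎

**Lemma 4.** *If $m_t\le M$ and $\pi=\pi(\tilde y_t)$, then*

$$\langle\pi-\tilde v_t,m_t\rangle\ge\frac{\mu_t}{8\alpha_+}\|p_t-\tilde v_t\|_1^2 .$$

*Proof.* Let $\rho_i=p_i/\tilde v_i$. We have $e^{a_i\tilde y_i}=e^{a_il_i}\tilde v_i^{-b_i}$ and $p_i\propto r_ie^{a_il_i}$. Hence (11) gives a number $\rho_0>0$ such that

$$\pi_i/\tilde v_i=(\rho_i/\rho_0)^{1/(1-b_i)}.\tag{12}$$

Since $\pi$, $p$ and $\tilde v$ lie in $\mathcal S$, both $\rho_0$ and $1$ lie between $\min_i\rho_i$ and $\max_i\rho_i$.

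Next, $\rho_i=R(m_i)$, where $R(x)=Z(x/\mu)^\alpha e^{-x}$ is strictly increasing on $(0,M]$. Choose $m^0,m^*\in(0,M]$ with $R(m^0)=\rho_0$ and $R(m^*)=1$. Then

$$\langle\pi-\tilde v,m\rangle=\sum_i(\pi_i-\tilde v_i)(m_i-m^0),$$

and every summand is nonnegative by (12).

Let $I=\{i:\rho_i\ge1\}$ if $\rho_0\le1$, and $I=\{i:\rho_i\le1\}$ otherwise. The exponents in (12) exceed one. So, for $i\in I$,

$$|\pi_i-\tilde v_i|\ge|p_i-\tilde v_i|,\qquad |m_i-m^0|\ge|m_i-m^*|.$$

The identity $\rho_i=(m_i/m^*)^\alpha e^{m^*-m_i}$ gives $|m_i-m^*|\ge m^*|\rho_i^{1/\alpha}-1|$. Moreover,

$$m^*=\mu(e^{m^*}/Z)^{1/\alpha}\ge\mu e^{-M/\alpha}\ge\mu/2 .$$

For $x\in(0,1]$ we have $1-x^{1/\alpha}\ge(1-x)/\alpha_+$. Applying this to $x=\min\{\rho_i,1/\rho_i\}$ gives

$$|\rho_i^{1/\alpha}-1|\ge\frac{|p_i-\tilde v_i|}{\alpha_+\max\{p_i,\tilde v_i\}}.$$

Consequently,

$$\langle\pi-\tilde v,m\rangle\ge\frac\mu{2\alpha_+}\sum_{i\in I}\frac{(p_i-\tilde v_i)^2}{\max\{p_i,\tilde v_i\}} .$$

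The denominators sum to at most one over $I$, and $\sum_{i\in I}|p_i-\tilde v_i|=\frac12\|p-\tilde v\|_1$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 1.** We first check that $W(y_1)\le F(\theta_1)+D_0$. If $v_1=p_1$, then $\pi=p_1$ satisfies (11), so $W(y_1)=F(\theta_1)$. Otherwise, use $(\pi_i/v_{i,1})^{b_i}\le1/\min_jv_{j,1}$. Condition (C3) also gives $m_1\le M$.

Suppose inductively that $W(y_t)\le W(y_1)$ and $m_t\le M$. Since $F(\theta_t)\le W(y_t)$, we have $l_t\le C$. Lemma 2 gives $m_{t+1}\le M$.

Let $\pi=\pi(\tilde y)$ and $\lambda=\lambda(\tilde y)$. Note that $a\zeta\le\kappa\zeta\le\frac12$. By (10) and parts (1) and (3) of Lemma 3,

$$W(y_{t+1})\le W(\tilde y)+\frac\lambda{4\kappa}\|\tilde v-v\|_1^2-\frac{r_{\min}h}2\|d\|^2 .$$

Since $\kappa(y-\tilde y)=m-(\log Z)\mathbf 1=\log(\tilde v/v)$, part (2) gives

$$W(\tilde y)\le W(y)-\frac\lambda\kappa\Big[\mathrm{KL}(\tilde v\|v)+\langle\pi-\tilde v,m\rangle\Big].$$

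Add these inequalities, and apply Pinsker's inequality and Lemma 4. Because $\mu\le1$,

$$\frac14\|\tilde v-v\|_1^2+\frac\mu{8\alpha_+}\|p-\tilde v\|_1^2\ge\frac\mu{16\alpha_+}\|p-v\|_1^2 .$$

Using $\lambda\ge r_{\min}$ and $\mu/\kappa\ge\eta\xi_0$, we obtain

$$W(y_{t+1})\le W(y_t)-r_{\min}\Big[\frac h2\|d_t\|^2+\frac{\eta\xi_0}{16\alpha_+}\|p_t-v_t\|_1^2\Big].$$

This closes the induction. Summing over $t$ and using $W(y_{T+1})\ge\inf F$ proves (4). Bound (5) follows from

$$\|\nabla F(\theta_t)\|=s_t\|G_tp_t\|\le r_{\max}\big(\|d_t\|+\Gamma\|p_t-v_t\|_1\big).$$

Finally, let $\kappa=a$. Replacing $\eta$ by $\eta'<\eta$ makes the ratio condition strict, and preserves $C$, $\Delta_F$ and (C1)–(C3). Each iterate depends continuously on $\eta'$. Letting $\eta'\uparrow\eta$ proves all the conclusions, including $l_t\le C$ and $m_t\le M$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

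Let $f(x)=\int_1^x(1-z^{-1/\alpha})\,dz\ge0$ and $D(v\|p)=\sum_ip_if(v_i/p_i)$. For positive $v\in\mathcal S$, define

$$\Phi_t(v)=1+\frac{K\beta}2\|G_tv\|^2+\mu_tD(v\|p_t).$$

With $w=Kv$, its gradient is $\beta[G_t^\top G_tw-\xi(c_t/w)^{1/\alpha}]+\mu_t\mathbf 1$. The function is strictly convex and $f'(0+)=-\infty$. It therefore has a unique minimizer $v_t^*$, which is positive, and (6) is the optimality condition for $w_t^*=Kv_t^*$.

Write $\Phi_t^*=\Phi_t(v_t^*)$. Optimality, convexity of $D$, and (8) give

$$\frac{K\beta}2\|d_t-d_t^*\|^2\le\Phi_t(v_t)-\Phi_t^*,\qquad 1\le\Phi_t^*\le\Phi_t(p_t)\le2 .\tag{13}$$

**Lemma 5.** *For every positive $v\in\mathcal S$,*

$$e^{-\sigma}\Phi_t(v)\le\Phi_{t+1}(v)\le e^\sigma\Phi_t(v),\tag{14}$$

$$\Phi_t(v_{t+1})\le\Phi_t(v)+\mathrm{KL}(v\|v_t)-\mathrm{KL}(v\|v_{t+1})+\sigma .\tag{15}$$

*Proof.* Move the loss vector along the segment $l_t+x\Delta_t$, $x\in[0,1]$, keeping $v$ fixed. The derivatives of $\log p_i$ and of $\alpha\log\mu$ are at most $2a\|\Delta_t\|_\infty$ in absolute value. We also have the identity

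$$f(z)-zf'(z)=\frac{f(z)-z+1}\alpha,$$

since both sides vanish at $1$ and have the same derivative. Hence

$$\Big|\frac d{dx}(\mu D)\Big|\le\frac{2a\|\Delta_t\|_\infty}\alpha\,\mu\,(2D+\|v-p\|_1)\le\frac{4a\|\Delta_t\|_\infty}\alpha(1+\mu D).$$

By (9), $\log(1+\mu D)$ changes by at most $10aLCh/\alpha$. The quadratic part of $\Phi_t$ changes by at most $K\beta\Gamma^2Lh\le Lh$. Since $\Phi_t,\Phi_{t+1}\ge1$, this proves (14).

Now let $v'$ lie on the segment from $v_t$ to $v_{t+1}$. By Lemma 2, the Hessian of $\mu_tD(\cdot\|p_t)$ at $v'$ is at most $(M/\alpha)\operatorname{diag}(1/v')$. By (8),

$$K\beta\|G_tx\|^2\le\frac1{32}\|x\|_1^2\le\frac1{32}\sum_i\frac{x_i^2}{v_i'} .$$

Thus $\nabla^2\Phi_t(v')\preceq\operatorname{diag}(1/v')$. Integrating along the segment and then using convexity gives

$$\Phi_t(v_{t+1})\le\Phi_t(v)+\langle\nabla\Phi_t(v_t),v_{t+1}-v\rangle+\mathrm{KL}(v_{t+1}\|v_t).$$

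By (8) and (9), $\|\nabla\Phi_t(v_t)-\mu_t\mathbf 1-\beta q_t\|_\infty\le\sigma/2$. Update (2) gives

$$\beta\langle q_t,v_{t+1}-v\rangle=\mathrm{KL}(v\|v_t)-\mathrm{KL}(v\|v_{t+1})-\mathrm{KL}(v_{t+1}\|v_t).$$

These three facts prove (15). ∎

**Proof of Theorem 2.** If $4n\sigma>1$, then (7) follows from $\|d_t-d_t^*\|\le2\Gamma$ and (8). Assume $4n\sigma\le1$.

For every $j$, we have $m_{i,j}\le1$ and $c_{i,j}\ge r_{\min}e^{-aC}/K$. These imply $v_{i,j}\ge e^{-H}$, so $\mathrm{KL}(v_t^*\|v_{t-n})\le H$.

Average (15) over $j=t-n,\dots,t-1$ with $v=v_t^*$, and apply (14). For some $j$ in this range,

$$\Phi_j(v_{j+1})\le e^{n\sigma}\Phi_t^*+\sigma+H/n\le e^{2n\sigma}\Phi_t^*+H/n .$$

At any time $k$, taking $v=v_k$ in (15) gives $\Phi_k(v_{k+1})\le e^\sigma\Phi_k(v_k)$. Together with (14), this yields $\Phi_t(v_t)\le e^{2n\sigma}\Phi_j(v_{j+1})$. Therefore

$$\Phi_t(v_t)-\Phi_t^*\le2(e^{4n\sigma}-1)+2H/n\le16n\sigma+2H/n .$$

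Now apply (13). ∎

**Proof of Corollary 1.** Take $n=\lceil32H/(K\beta\epsilon^2)\rceil$. Choose $\eta=\Theta(\epsilon^4/H)$ so that $32n\sigma/(K\beta)\le\epsilon^2/8$. For small $\epsilon$, the hypotheses of Theorem 1 hold, and (7) gives $\|d_t-d_t^*\|\le\epsilon/2$ for all $t>n$.

By (4), $\sum_t\|d_t\|^2=\mathcal O(1/\eta)$. For fixed $\xi$, bound (5) gives the same estimate for $\sum_t(\|d_t\|^2+\|\nabla F(\theta_t)\|^2)$. Hence one of the next $\mathcal O(1/(\eta\epsilon^2))$ iterates has the stated stationarity. For fixed $\xi$ the quantity $H$ is constant, which proves part 1.

For $\alpha>1$, the divergence extends continuously to $\mathcal S$, with

$$D(v\|p)=\frac\alpha{\alpha-1}\Big(1-\sum_ip_i^{1/\alpha}v_i^{1-1/\alpha}\Big)\le\frac\alpha{\alpha-1}.$$

Use the projection property of $d_t^\circ$, and compare $\Phi_t^*$ with the value of $\Phi_t$ at the MGDA weights. This gives

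$$\|d_t^*-d_t^\circ\|^2\le\|d_t^*\|^2-\|d_t^\circ\|^2\le\frac{2\alpha\xi}{K(\alpha-1)} .$$

Choose $\xi$ so that the right side equals $\epsilon^2/4$. Then $H=\Theta(\log\frac1\epsilon)$, and part 2 follows. ∎

## Appendix D: Proof of Theorem 3

We construct a bounded sequence of loss vectors, and then realize it as a trajectory of ROWA that moves at constant speed. Time starts at $0$ in this appendix, and newly introduced symbols are local to it.

**Step 1) Linearizing the weights.** Relabel the tasks so that $a_1=a>\kappa$. For $\ell\in[2,\infty)^K$, let $p_i\propto r_ie^{a_i\ell_i}$ with $p\in\mathcal S$, and let $b=(1,0,\dots,0)-p_1\mathbf 1$. Then $\langle p,b\rangle=0$, and

$$\gamma:=\sum_ip_ib_i^2(a_i-\kappa)=p_1(a-\kappa)+\mathcal O(p_1^2).$$

Fix $\ell$ with $p_1$ so small that $\gamma>0$. Put

$$A=\operatorname{diag}(a_i),\qquad \Pi x=x-\langle p,x\rangle\mathbf 1,\qquad k=\Pi(\kappa I-A)b,\qquad \gamma_0=\sum_ip_ia_ib_i^2 .$$

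The weight update in (2) is defined for any positive sequence of loss vectors. Let $z_t=\Pi\log(v_t/c_t)$. Then

$$v_t=\operatorname{softmax}(\log r+Al_t+z_t),\qquad z_{t+1}=z_t+\Pi\big[(\kappa I-A)\Delta_t-\kappa e_t+m_t\big].\tag{16}$$

Since $\beta=\kappa h/K$, we can write $m_t=h\alpha\,\Omega(l_t,z_t)\exp(-z_t/\alpha)$. Here $\Omega$ is a smooth positive scalar function that does not depend on $h$. Let $\omega=\Omega(\ell,0)$. Near $(\ell,0)$,

$$\Pi m_t=-h\omega z_t+\mathcal O\big(h\|z_t\|(\|z_t\|+\|l_t-\ell\|)\big).\tag{17}$$

**Step 2) Defining the loss sequence.** Take $0<h\le\varepsilon$ with $\varepsilon$ small. Choose $\nu\in[\omega/9,\omega/8]$ such that $n=2\pi/(\nu h)$ is an integer at least $3$. Let $U=\sqrt{\gamma\nu^2/(4\omega)}$.

Start from $\chi_0=0$ and $v_0=p$, and divide time into blocks of $n$ steps. Call the block beginning at step $t$ *active* if $\chi_t\le0$, and *idle* otherwise. On the interval $[th,(t+n)h]$, set $\varphi(x)=1-\cos\nu x$ for an active block and $\varphi=0$ for an idle block. Then $|\varphi'|\le\nu$, and $\varphi'$ is $\nu^2$-Lipschitz.

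Write $\varphi_t=\varphi(th)$ and $\varphi_t'=\varphi'(th)$. Define

$$l_t=\ell+\varepsilon\varphi_tb+\varepsilon^2\chi_t\mathbf 1,\qquad \chi_t'=-U^2-\frac{\varphi_t'\langle v_t,b\rangle}\varepsilon,\qquad \chi_{t+1}=\chi_t+h\chi_t' .\tag{18}$$

Obtain $v_{t+1}$ from $v_t$, $l_t$ and $l_{t+1}$ by (2). This is an explicit recursion, and $z_0=0$.

**Step 3) The sequence is bounded.** Let $\psi_0=0$ and $\psi_{t+1}=(1-h\omega)\psi_t+h\varphi_t'$. For $h\omega\le1$, summing geometric series gives

$$|\psi_t|\le\nu/\omega,\qquad|\psi_t-\varphi_t'/\omega|\le\nu^2/\omega^2 .\tag{19}$$

We claim that, for a constant $X$ and all sufficiently small $\varepsilon$,

$$|\chi_t|\le X,\qquad\|z_t-\varepsilon\psi_tk\|\le\varepsilon\qquad\text{for all }t.\tag{20}$$

Suppose (20) holds through time $t$, and that $\varepsilon X\le1$. For $j\le t$, the vectors $l_j-\ell$, $z_j$ and $v_j-p$ are then $\mathcal O(\varepsilon)$, with constants independent of $X$. Thus $|\chi_j'|\le X'$ for a constant $X'$ independent of $X,\varepsilon,h,t$. Fix $X=36\pi X'/\omega\ge2nhX'$. The remaining implied constants in this step are independent of $\varepsilon,h,t$.

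For $j\le t$, we have $\Delta_j=\varepsilon h\varphi_j'b+\mathcal O(\varepsilon^2h)$ and $e_j=\mathcal O(\varepsilon^2h^2)$. By (16) and (17),

$$z_{j+1}=(1-h\omega)z_j+\varepsilon h\varphi_j'k+\mathcal O(\varepsilon^2h).$$

Hence $z_j=\varepsilon\psi_jk+\mathcal O(\varepsilon^2)$ for $j\le t+1$. For small $\varepsilon$, this proves the second part of (20) at time $t+1$.

Expand the softmax in (16), using $\langle p,b\rangle=0$ and $\sum_ip_ib_ik_i=-\gamma$. For $j\le t$, we get $\langle v_j,b\rangle=\varepsilon(\gamma_0\varphi_j-\gamma\psi_j)+\mathcal O(\varepsilon^2)$. Therefore

$$\chi_j'=-U^2-\gamma_0\varphi_j\varphi_j'+\gamma\varphi_j'\psi_j+\mathcal O(\varepsilon).$$

Over a completed active block, $\varphi_j\varphi_j'$ has mean zero and $(\varphi_j')^2$ has mean $\nu^2/2$. By (19), the mean of $\chi_j'$ is at least

$$\frac{\gamma\nu^2}\omega\Big(-\frac14+\frac12-\frac18\Big)-\mathcal O(\varepsilon)>0 .$$

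So completed active blocks increase $\chi$, while idle blocks decrease it. Within any block, $\chi$ changes by at most $nhX'$. The rule for choosing blocks therefore keeps $|\chi|\le nhX'$ at block boundaries, and $|\chi|\le2nhX'\le X$ throughout. This closes the induction for (20).

**Step 4) Realizing the sequence by smooth losses.** Fix $\varepsilon$ small enough for Step 3, and so that $\|l_t-\ell\|_\infty\le\frac14$ and $\varepsilon U\le\frac14$. Constants may now depend on $\varepsilon$, but not on $h$ or $t$. Set

$$x_t=\varepsilon Uht,\qquad J_t=(\varphi_t'b+\varepsilon\chi_t'\mathbf 1)/U .$$

By (18), $\langle v_t,J_t\rangle=-\varepsilon U$. By (16), $v_{t+1}-v_t=\mathcal O(h)$. It follows that

$$J_t=\mathcal O(1),\qquad J_{t+1}-J_t=\mathcal O(h),\qquad l_{t+1}-l_t-(x_{t+1}-x_t)J_t=\mathcal O(h^2).$$

Let $f$ be the piecewise cubic Hermite interpolant with $f(x_t)=l_t$ and $f'(x_t)=J_t$. Extend it by $f(x)=\ell+J_0\sin x$ for $x<0$, noting that $J_0=-\varepsilon U\mathbf 1$. The displayed bounds show that $f'$ is Lipschitz uniformly in $h$. For small $h$, also $\|f(x)-\ell\|_\infty\le\frac12$.

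Let $V$ be the piecewise linear interpolant with $V(x_t)=v_t$, extended by $v_0$ for $x<0$. It too is Lipschitz uniformly in $h$. For $(x,\vartheta)\in\mathbb R\times\mathbb R^K$, define

$$l_i(x,\vartheta)=f_i(x)+\frac1{2K}\sum_{j=1}^K\int_x^{x+\sin\vartheta_j}\big(\mathbb I\{i=j\}-V_j(x')\big)\,dx' .$$

The added term has absolute value at most $\frac12$. Its partial derivatives are sums and products of bounded Lipschitz functions. The losses are therefore $L$-smooth with values in $[1,C]$, where $L$ and $C$ do not depend on $h$.

At $\theta_t=(x_t,0)$, the loss vector is $l_t$, and

$$G_tv=\Big(\langle v,J_t\rangle,\ \frac{v-v_t}{2K}\Big)\qquad\text{for all }v\in\mathcal S.$$

In particular, $G_tv_t=(-\varepsilon U,0)$, so $\theta_t-hG_tv_t=\theta_{t+1}$. The constructed sequence is thus exactly the ROWA trajectory. For every $v\in\mathcal S$,

$$\varepsilon U\le|\langle v,J_t\rangle|+\|J_t\|\|v-v_t\|\le(1+2K\|J_t\|)\|G_tv\| .$$

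This gives a lower bound $\epsilon_0$ independent of $t$ and $h$. Finally, (C1)–(C3) hold for all small $\eta$, because $\beta=\kappa\eta$ and the other constants are fixed. ∎

## Appendix E: Proof of Theorem 4

For large $T$, condition (C2) holds and $\kappa C\le1$. Lemma 1 then applies at every step, since it does not use the ratio condition. Put

$$B=1+\log\frac1{\min_iv_{i,1}},\qquad N=\frac B3+2\cdot6^{1/\alpha}A^2,\qquad E=e^{(B+3N)/\alpha}.$$

Take $T$ large enough that $\beta\xi E\le1$ and $2\eta\xi E\le C$. Let $\bar m_t=\langle v_t,m_t\rangle$ and $N_n=\sum_{t\le n}\bar m_t$.

**Step 1) The cumulative target is bounded.** We show by induction that $N_n\le N$ and $m_{n+1}\le\beta\xi E$ for $0\le n\le T$. The case $n=0$ follows from $m_{i,t}\le\beta\xi v_{i,t}^{-1/\alpha}$.

Assume $m_t\le1$ for all $t\le n$. For these $t$,

$$Z_t-1\le2\bar m_t,\qquad \|\tilde v_t-v_t\|_1\le2(1-1/Z_t)\le\min\{2,4\bar m_t\}.\tag{21}$$

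By (10), $\kappa y_{i,t+1}\le\kappa y_{i,t}-m_{i,t}+3\bar m_t$. Summing and using $\kappa y_{i,1}\le B$ gives

$$\log\frac1{v_{i,n+1}}+\sum_{t\le n}m_{i,t}\le B+3N_n .\tag{22}$$

If $v_{i,t}>1/(6K)$, then $m_{i,t}\le6^{1/\alpha}\beta\xi$. Hence

$$\bar m_t\le\frac1{6K}\sum_im_{i,t}+6^{1/\alpha}\beta\xi .$$

Summing over $t$ and applying (22) yields $N_n\le(B+3N_n)/6+6^{1/\alpha}A^2$, that is, $N_n\le N$. Then (22) gives $m_{n+1}\le\beta\xi E\le1$, which closes the induction.

**Step 2) Descent.** Let $P(y)=-\kappa^{-1}\log\sum_ie^{-\kappa y_i}$. This function is nondecreasing and satisfies $P(y+x\mathbf 1)=P(y)+x$. Also, $P(y_t)\in[0,C]$.

Let $\pi\in\mathcal S$ be proportional to $v_t\odot e^{-\kappa l_t}$, so that $\pi\ge(1-\kappa C)v_t$. Since $\langle\pi,e^{m_t}\rangle\ge1$,

$$P(\tilde y_t)-P(y_t)=\frac1\kappa\log\frac{\langle v_t,e^{m_t}\rangle}{\langle\pi,e^{m_t}\rangle}\le\frac1\kappa\max\{0,\langle v_t-\pi,e^{m_t}-\mathbf 1\rangle\}\le2C\bar m_t .$$

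By (21), $\zeta_t\le2\bar m_t^2/\kappa\le2\eta\xi E\,\bar m_t\le C\bar m_t$. Therefore (10) gives

$$P(y_{t+1})\le P(y_t)-\frac h2\|d_t\|^2+3C\bar m_t .$$

Summing yields $\frac h2\sum_{t\le T}\|d_t\|^2\le C(1+3N)$, which is the stated bound. ∎
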